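\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Tie-breaker Designs in Finite Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tie-breaker design (TBD) treats the highest ranked subjects, withholds treatment from the lowest, and tosses a coin for the rest. The existing optimality theory for these designs replaces the random information matrix by its expectation. Under that substitution a randomized controlled trial (RCT) is tied with some deterministic rules, and the TBD is tied with every symmetric sliding scale of equal short-term gain. We ask which designs are optimal for the information that the experiment actually delivers. We show that the expected log determinant is strictly concave in the design, so that the RCT is its unique maximizer for every covariate distribution and every $n\ge2$. The RCT always maximizes the power mean of order $s$ of the determinant if and only if $s\le1$, and for A-optimality it can lose by an unbounded factor. Under a gain constraint, with a symmetric unimodal running variable and equal arms of at least $50$ subjects, the classical three-level TBD is the unique optimal monotone design. When assignment may use several Gaussian covariates, the optimal design randomizes only within a bounded region, and it converges to a TBD that randomizes within an ellipsoid.
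\end{abstract}

\section{Introduction}

When a scholarship or a hospital bed can go to only some of the candidates, an investigator must weigh serving the best candidates against learning what the treatment does. A regression discontinuity design (RDD) treats exactly those whose running variable exceeds a threshold. A randomized controlled trial (RCT) ignores the running variable. The tie-breaker design (TBD) lies between them, with treatment probabilities $0$, $1/2$ and $1$ for low, middling and high values.

These designs are often chosen before the subjects arrive, when the information matrix $M$ is still random. \citet{MO} list five ways to define D-optimality in that situation, taken from Table 18.1 of \citet{ADT}. One may minimize
\begin{equation}\label{eq:five}
\begin{gathered}
\text{I: }\E\log\det M^{-1},\qquad
\text{II: }\log\E\det M^{-1},\qquad
\text{III: }\log\det\E(M^{-1}),\\
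\text{IV: }-\log\E\det M,\qquad
\text{V: }-\log\det\E M.
\end{gathered}
\end{equation}
Criterion I is the standard one in Bayesian design \citep{CV}. For tractability, Morrison and Owen work with V, which they call prospective D-optimality, and they prove that the RCT is optimal for it.

Criterion V sees only finitely many moments of the assignment rule, and so it produces large ties. If the covariates have a density, Lyapunov's convexity theorem gives a deterministic rule with the same $\E M$ as the RCT. For a symmetric running variable, all symmetric sliding scales with the same short-term gain have the same $\E M$. The criterion thus singles out neither randomization nor the three-level shape that is used in practice.

We ask what happens when the expectation is left outside. Is the RCT still optimal, and which of the tied designs wins? Criterion I is a polynomial of degree $n$ in the assignment rule, with no closed form. We find nevertheless that both questions have answers that hold exactly in finite samples.

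Section~\ref{sec:setup} gives the model and the criteria. In Section~\ref{sec:eff}, Theorem~\ref{thm:concave} establishes concavity in the design. Theorems~\ref{thm:rct} and~\ref{thm:fail} then show that the RCT is optimal for I, II and IV, and that it can fail for III and for A-optimality. Section~\ref{sec:gain} adds a gain constraint and contains our main result, Theorem~\ref{thm:three}, on the unique optimality of the three-level TBD. Section~\ref{sec:multi} lets the assignment use all of the covariates, which leads to an ellipsoidal randomization region. Section~\ref{sec:disc} discusses the limits of these results.

\subsection{Tie-breaker designs}

The design goes back to \citet{Campbell}. \citet{OV} quantify its tradeoff between efficiency and gain in a two-line regression. Their Section 7 shows that a symmetric sliding scale can always be matched by a three-level design. \citet{LO} allow any running variable and budget. They show that, among monotone designs, a two-level design is always optimal for a continuous criterion of the expected information. \citet{MO} treat vector covariates and study the TBD that randomizes in a slab $|x^\top\eta|<\Delta$.

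All of these results concern $\E M$. The closest work that we know of on the true criterion is by \citet{MNCBO}. For a related encouragement design, they show that optimizing an expected-information approximation loses $o_p(1)$ in the scaled true variance. A result of that kind cannot separate designs with the same $\E M$. We find that in the symmetric case the two-level design and all sliding scales are strictly worse than the three-level design.

\subsection{Random determinants}

For independent draws from a design measure, the expected determinant of the information is proportional to the determinant of its expectation \citep{vdV, Pronzato}. Other powers of the determinant appear in the theory of log-concave, or Lorentzian, polynomials \citep{ALOV3, ALOV2, BH}. Corollary 1.8 of \citet{ALOV2} shows that the powers $s\in[0,1]$ of the principal minors of a given order of a positive semi-definite matrix generate a log-concave polynomial. The case $0<s\le1$ of our Theorem~\ref{thm:concave} is a direct adaptation of that result, and letting $s\downarrow0$ in it gives weak concavity of the expected log determinant. We give a separate argument that yields strictness and covers $s<0$. Proving concavity of an expectation from a negative semi-definite matrix of second differences is an idea used by \citet{DRY} for matroid rank functions.

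\section{Setup}\label{sec:setup}

The covariates $X_1,\dots,X_n\in\R^d$ are IID from a distribution $P_X$ with finite second moments, and $\tilde X_i=(1,X_i^\top)^\top$. A design is a measurable function $q:\R^d\to[-1,1]$. Given the covariates, the treatments $Z_i\in\{-1,1\}$ are independent with $\Prob(Z_i=1\mid X_i)=(1+q(X_i))/2$. The RCT is $q=0$. We identify designs that agree $P_X$-almost everywhere, and write $X$ for a generic draw from $P_X$.

Following \citet{MO}, we take
\begin{equation}\label{eq:model}
Y_i=\tilde X_i^\top\tilde\beta+Z_i\tilde X_i^\top\tilde\gamma+\eps_i,
\end{equation}
here with independent $\N(0,1)$ errors. The model matrix $U$ has IID rows $u_i^\top=(\tilde X_i^\top,Z_i\tilde X_i^\top)$.

Under any design, one arm is empty with positive probability, and then $U^\top U$ is singular. We handle this in two ways. The first is to put independent Gaussian priors on $\tilde\beta$ and $\tilde\gamma$. The posterior precision is then
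\[
M=\Lambda+U^\top U,\qquad \Lambda=\operatorname{diag}(\Lambda_\beta,\Lambda_\gamma)\succ0 .
\]

\begin{definition}[Power mean criteria]
Let $\Psi_s(q)=s^{-1}\log\E[(\det M)^s]$ for $s\ne0$, and let $\Psi_0(q)=\E\log\det M$.
\end{definition}

Criteria I, II and IV maximize $\Psi_0$, $\Psi_{-1}$ and $\Psi_1$. The posterior covariance of $\tilde\gamma$ has determinant $\det(\Lambda_\beta+\sum_i\tilde X_i\tilde X_i^\top)/\det M$. The numerator is free of $q$, so $\Psi_0$ is also the criterion for the treatment effect alone, as in Theorem 1 of \citet{MO}. For $n\ge k=2d+2$, the Cauchy--Binet formula gives
\begin{equation}\label{eq:wilks}
\E\det(U^\top U)=\frac{n!}{(n-k)!}\det\E(u_1u_1^\top).
\end{equation}
With no prior, then, prospective D-optimality is exactly the case $s=1$.

The second way uses no prior and conditions on the arm sizes.

\begin{definition}[Equal-arm criterion]
For $n=2m$ and a design with $\E q(X)=0$, let $L_m(q)=\E[\log\det(U^\top U)\mid\sum_iZ_i=0]$.
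\end{definition}

Given the $Z_i$, the two arms are independent samples from the probability measures $(1\pm q)P_X$. Therefore
\begin{equation}\label{eq:arms}
L_m(q)=(d+1)\log4+F_m\bigl((1+q)P_X\bigr)+F_m\bigl((1-q)P_X\bigr),
\end{equation}
where $F_m(\xi)=\E\log\det\sum_{i=1}^m\tilde x_i\tilde x_i^\top$ for $x_i$ drawn IID from $\xi$. Since $1\pm q\le2$, every $L_m(q)$ is finite when $L_m(0)$ is.

\section{Efficiency in Finite Samples}\label{sec:eff}

\subsection{Concavity in the design}

The usual concavity of $\log\det$ concerns averages of matrices. Averaging two designs instead mixes the distributions of the rows of $U$, and this requires a different argument.

\begin{theorem}\label{thm:concave}
Let $\xi_0\ne\xi_1$ be distributions with finite second moments on the set $\mathcal H$ of vectors in $\R^k$ with first coordinate $1$. For $n\ge2$ and $t\in[0,1]$, let $u_1,\dots,u_n$ be IID from $\xi_t=(1-t)\xi_0+t\xi_1$, and put $M=\Lambda+\sum_iu_iu_i^\top$ with $\Lambda\succ0$. As functions of $t$,
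\begin{enumerate}
\item[(a)] $\E_t\log\det M$ is strictly concave;
\item[(b)] $\E_t[(\det M)^s]$ is strictly convex for $s<0$;
\item[(c)] $\E_t[(\det M)^s]$ is log-concave for $0<s\le1$.
\end{enumerate}
Part (a) also holds for $\Lambda=0$ if, under $\xi_{1/2}$, $\log\det M$ is integrable and $\sum_{i\le n-2}u_iu_i^\top$ is almost surely invertible.
\end{theorem}

\begin{proof}
For $\Lambda\succ0$, the expectations are finite because
\begin{equation}\label{eq:dom}
\det\Lambda\le\det M\le\det\Lambda\prod_i(1+u_i^\top\Lambda^{-1}u_i).
\end{equation}
Put $\nu=\xi_1-\xi_0$. Both $\xi_t$ and $|\nu|$ are at most $2\xi_{1/2}$. Each expectation $\E_t g(M)$ in the statement is thus a polynomial in $t$, with second derivative
\begin{equation}\label{eq:second}
n(n-1)\,\E_t\iint g(A+uu^\top+vv^\top)\,\nu(\mathrm du)\,\nu(\mathrm dv),
\qquad A=\Lambda+\sum_{i\le n-2}u_iu_i^\top.
\end{equation}
Fix an invertible $A$, and set $\omega(u)=1+u^\top A^{-1}u$ and $\phi(u)=A^{-1/2}u/\sqrt{\omega(u)}$. The map $\phi$ is an odd homeomorphism of $\R^k$ onto the open unit ball. The determinant of a rank two update is
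\begin{equation}\label{eq:update}
\det(A+uu^\top+vv^\top)=\det(A)\,\omega(u)\,\omega(v)\bigl(1-\langle\phi(u),\phi(v)\rangle^2\bigr).
\end{equation}
The last factor is at least $1/\omega(u)$, which justifies the termwise integrations below.

Take logarithms in \eqref{eq:update}. The first three terms integrate to zero, since $\nu$ has total mass zero. Expanding the fourth, the double integral in \eqref{eq:second} becomes
\[
-\sum_{j\ge1}\frac1j\Bigl\|\int\phi^{\otimes2j}\rd\nu\Bigr\|^2 .
\]
For $s<0$ we have $(1-z)^s=\sum_{j\ge0}c_jz^j$ with every $c_j>0$, and the double integral is
\[
(\det A)^s\sum_{j\ge0}c_j\Bigl\|\int\omega^s\phi^{\otimes2j}\rd\nu\Bigr\|^2 .
\]
Suppose that one of these sums vanishes, taking $s=0$ for the first. Then the image under $\phi$ of the signed measure $\omega^s\nu$ has all moments of even degree equal to zero. The sum of this image and its reflection through the origin has bounded support and no nonzero moments, so it is zero. The two summands are carried by the disjoint sets $\phi(\mathcal H)$ and $\phi(-\mathcal H)$. Hence $\nu=0$, a contradiction. This proves (a) and (b).

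For (c), we use the following consequence of Theorem 3.2 and Lemma 2.1 of \citet{ALOV3}. Let $P$ be a homogeneous polynomial of degree $n\ge2$ in which every monomial of degree $n$ has a positive coefficient. If each partial derivative of $P$ of order $n-2$ is negative semi-definite on some hyperplane through the origin, then $P$ is log-concave on the nonnegative orthant.

For a distribution on finitely many points, $\E[(\det M)^s]$ is a polynomial of this form in the weights. Its derivatives of order $n-2$ are positive multiples of quadratic forms whose matrix entries are the $s$th powers of \eqref{eq:update}. For $0<s\le1$ we have $(1-z)^s=1-\sum_{j\ge1}c_j'z^j$ with $c_j'\ge0$. Each such matrix is therefore a rank one matrix minus a positive semi-definite one, and the cited result applies. For general $\xi_0$ and $\xi_1$, round the coordinates toward zero on ever larger and finer finite grids, and use dominated convergence with \eqref{eq:dom}.
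\end{proof}

The remaining proofs are in Appendix~\ref{app}.

\subsection{Optimality of the RCT}

Exchanging the names of the two arms changes none of our criteria. Together with concavity, this gives the following.

\begin{theorem}\label{thm:rct}
For every $P_X$, every $n\ge2$ and every $s\le1$, the RCT maximizes $\Psi_s$. For $s\le0$ it is the only maximizer. It is also the only maximizer of $L_m$ when $P_X$ has a density, $m\ge d+3$ and $L_m(0)$ is finite.
\end{theorem}

So under criteria I and II, any dependence of the treatment probability on a subject's covariates is strictly harmful, even when it leaves $\E M$ unchanged. \citet{MO} note that the prospective optimality of the RCT carries over to A- and c-optimality. Theorem~\ref{thm:rct} has no such extension, and its range of $s$ cannot be enlarged.

\begin{theorem}\label{thm:fail}
Each of the following holds for some $P_X$ and some block diagonal $\Lambda\succ0$.
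\begin{enumerate}
\item[(a)] For any given $s>1$, the RCT does not maximize $\Psi_s$, with $d=1$ and $n=4$.
\item[(b)] For any given $n$, an RDD beats the RCT under criterion III, with $d=1$.
\item[(c)] For any given $n\ge2$, an RDD beats the RCT in $\E\tr(M^{-1})$ and in the expected posterior variance of one coordinate of $\tilde\gamma$, with $d=2$. If $n$ and $d$ may vary, it can win by an arbitrarily large factor.
\end{enumerate}
\end{theorem}

In view of \eqref{eq:wilks}, part (a) places prospective D-optimality at the very end of the range of power means for which the RCT is always optimal. Part (b) completes the answer for the list \eqref{eq:five}. The mechanism in (c) is that an RCT sends each subpopulation to both arms, and must then estimate its nuisance parameters twice.

\section{Short-term Gain}\label{sec:gain}

Write $X=(R,W)$, where $R$ is the running variable and $W\in\R^{d-1}$ holds any other covariates. We assume the following.
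\begin{itemize}
\item[(S)] $R$ has a bounded even density $f$ that is nonincreasing on $(0,\infty)$. If $d\ge2$, then $W\sim\N(0,I_{d-1})$ independently of $R$.
\end{itemize}
An invertible linear change of covariates only adds a constant to $L_m$. Thus (S) covers $X\sim\N(0,\Sigma)$ with any running variable $X^\top\eta$. It also covers the uniform running variable of \citet{OV}.

When the treatment effect increases linearly with $R$, the short-term gain is measured by $\E[Rq(X)]$. For $0<\alpha<\E|R|$, let $\mathcal Q_\alpha$ be the set of designs with
\begin{equation}\label{eq:constraints}
\E q(X)=0,\qquad \E[Rq(X)]\ge\alpha,\qquad q(r,w)\ge q(-r,w)\ \text{ for }r>0.
\end{equation}
These are a budget constraint, a gain constraint, and a condition that holds whenever $q$ is nondecreasing in $r$. The three-level TBD with gain $\alpha$ is
\[
q_\Delta(r)=\sign(r)\ind\{|r|>\Delta\},\qquad\text{where }\E\bigl[|R|\ind\{|R|>\Delta\}\bigr]=\alpha .
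\]

\begin{theorem}\label{thm:three}
Assume (S), and let $m\ge\max(50,d+1)$ and $0<\alpha<\E|R|$. Among the designs in $\mathcal Q_\alpha$ that depend only on $r$, the three-level design $q_\Delta$ is the unique maximizer of $L_m$. In particular, it is the unique optimal monotone design under the budget and gain constraints.
\end{theorem}

The sample size condition depends on neither $f$ nor $\alpha$. Some such condition is necessary: we show in the appendix that $q_\Delta$ is never optimal for $m=2$ and $d=1$. Equality of the arm sizes is only a convenience. Conditioning on the unordered pair of sizes $\{m_1,m_2\}$ gives the criterion $(L_{m_1}+L_{m_2})/2$, and the law of that pair is the same for all $q$ with $\E q(X)=0$. The theorem therefore also holds if we condition only on both arms having at least $\max(50,d+1)$ subjects.

The proof checks a first order condition, as in the equivalence theorems for bounded designs \citep{SS}. For $x=(r,w)$, write $x^-=(-r,w)$. If $q$ is odd in $r$, the control arm is the mirror image of the treated arm. Differentiating \eqref{eq:arms} toward another design $q'$ of mean zero then gives
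\begin{equation}\label{eq:deriv}
\frac{\mathrm d}{\mathrm dt}L_m\bigl(q+t(q'-q)\bigr)\Big|_{t=0}=-m\,\E\bigl[h(X)\,(q'-q)(X)\bigr],
\end{equation}
where
\begin{equation}\label{eq:h}
h(x)=\E\log\frac{\det(G+\tilde x^-\tilde x^{-\top})}{\det(G+\tilde x\tilde x^\top)},
\qquad G=\sum_{i=1}^{m-1}\tilde x_i\tilde x_i^\top,
\end{equation}
and the $x_i$ are IID from $(1+q)P_X$. The ratio $h(x)/r$ is the price, in information, of a unit of gain obtained from subjects at $x$. The main step is to show that under $q_\Delta$ this price decreases in $|r|$. Gain is then cheapest in the tails, which is where the TBD takes it.

\section{Multivariate Randomization Regions}\label{sec:multi}

Now let $X\sim\N(0,I_d)$ and allow the design to use $W$. Call a design \emph{regular} if $q(x)=\sign(r)\theta(x)$, where $\theta$ takes values in $[0,1]$ and is even in $r$ and in $w$. All regular designs with the same gain have the same $\E M$. For $0\le a<1$, define
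\[
t_a(x)=\frac{1+r^2}{1-a^2}+\|w\|^2 .
\]

\begin{theorem}\label{thm:ellipsoid}
Let $X\sim\N(0,I_d)$ and $0<\alpha<\sqrt{2/\pi}$. For every $m\ge d+3$, $L_m$ has a unique maximizer $q^{(m)}$ in $\mathcal Q_\alpha$. It is regular, and it equals $\sign(r)$ outside a bounded set. As $m\to\infty$, $q^{(m)}$ converges in $L^1(P_X)$ to
\[
q^*(x)=\sign(r)\ind\{t_\alpha(x)>\tau\},
\]
where $\tau$ is determined by $\E[Rq^*(X)]=\alpha$.
\end{theorem}

For $d\ge2$ the slab $|r|\le\Delta$ is unbounded. The slab design is thus not optimal in $\mathcal Q_\alpha$ for any $m\ge d+3$, although it is prospectively optimal there. The limit $q^*$ is again a three-level design, nondecreasing in $r$, but it tosses its coin inside an ellipsoid. A subject who is close to the threshold and unusual in the other covariates is assigned deterministically.

The following expansion, used in the proof, shows the size of these effects.

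\begin{lemma}\label{lem:expand}
For fixed $d$, uniformly over regular designs $q$, and with $a=\E[Rq(X)]$,
\begin{equation}\label{eq:expand}
L_m(q)=C_m+2\log(1-a^2)+\frac1m\Bigl(\frac{4a}{1-a^2}\E[Rq(X)t_a(X)]-\chi(a)\Bigr)+O(m^{-3/2}).
\end{equation}
Here $C_m$ does not depend on $q$, and $\chi$ is continuous on $[0,\sqrt{2/\pi}]$.
\end{lemma}

For example, $\E[R^3q_\Delta(R)]=\alpha(\Delta^2+2)$, while the two-level design proportional to $\sign(r)$ with the same gain has $\E[R^3q(R)]=2\alpha$. The three-level design is therefore ahead by
\[
\frac{4\alpha^2\Delta^2}{m(1-\alpha^2)^2}+O(m^{-3/2}).
\]
At $\Delta=1$, the leading term is about $1.6/m$.

\section{Discussion}\label{sec:disc}

The expected information matrix sets the first order tradeoff between gain and efficiency, and leaves the shape of the design largely open. The expected log determinant settles that shape. Without constraints it selects the RCT, and for rules based on a symmetric unimodal running variable it selects the design that practitioners already use. The margins are small, of order $1/m$ in Lemma~\ref{lem:expand}, so an investigator who needs overlap or has other reasons for a sliding scale gives up little.

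We have not determined whether Theorem~\ref{thm:three} holds for $3\le m<50$. The constrained results also assume that half of the subjects are treated. For other budgets, Theorem~\ref{thm:concave} shows that maximizing $\Psi_0$ under linear constraints is still a strictly concave problem. Finally, our designs assign each subject from that subject's own covariates. Stratified or sequential schemes use more information and can improve on all of them.

\appendix
\section{Proofs}\label{app}

\begin{proof}[\bf Proof of Theorem~\ref{thm:rct}]
Replacing every $Z_i$ by $-Z_i$ conjugates $M$ by $\operatorname{diag}(I,-I)$, because $\Lambda$ is block diagonal. Hence $\Psi_s(q)=\Psi_s(-q)$. For $q\ne0$, the laws of $u_1$ under $q$ and $-q$ are distinct, and their average is its law under the RCT. Theorem~\ref{thm:concave} gives $\Psi_s(0)\ge\Psi_s(q)$ for $s\le1$, with strict inequality for $s\le0$.

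For $L_m$, apply Theorem~\ref{thm:concave}(a) with $\Lambda=0$ to the vectors $\tilde x_i$ in \eqref{eq:arms}. Since $m-2\ge d+1$ and $P_X$ has a density, $m-2$ of these vectors span $\R^{d+1}$ almost surely. Thus $L_m$ is strictly concave, and $L_m(q)=L_m(-q)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:fail}]
(a) Let $P_X$ put mass $\pi_1$ on each of $\pm1$ and mass $\pi_4$ on each of $\pm4$, with $\pi_1=4^s\pi_4$. For $n=4$, $U^\top U$ is singular unless each arm has two subjects. Writing $p=(1+q)/2$, we get
\[
\E[(\det U^\top U)^s]=6\cdot16^s\,I(pP_X)\,I((1-p)P_X),\qquad
I(\nu)=\iint|x-y|^{2s}\nu(\mathrm dx)\nu(\mathrm dy).
\]
For the RCT, both factors $I$ equal $\pi_1\pi_4(9^s+16^s+25^s)$. For the rule that treats exactly $\{-1,4\}$, both equal $2\pi_1\pi_425^s$. The latter is larger when $s>1$, since $9+16=25$. By continuity, the strict inequality persists for $\Lambda=\eps I$ with $\eps$ small.

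(b) Let $X$ be uniform on $\{-1,1\}$ and let $\Lambda=\eps I$. The four possible rows $(1,x,z,zx)$ are orthogonal. They are eigenvectors of $M$ with eigenvalues $\eps+4N_{xz}$, where $N_{xz}$ is the number of subjects in cell $(x,z)$. As $\eps\downarrow0$,
\[
\eps^4\det\E(M^{-1})\to\prod_{x,z}\Prob(N_{xz}=0).
\]
The limit is $(81/256)^n$ for the RCT and $(64/256)^n$ for the RDD $Z=X$.

(c) Fix $k\ge1$ and let $X=(C,B,CB,W)$, where $C$ is uniform on $\{-1,1\}$, $B\sim\N(0,I_{k-1})$ and $W\sim\N(0,1)$ are independent. Let $\Lambda$ be diagonal, with entry $2$ for the coefficients $\beta_W$ and $\gamma_W$ of $W$ and $ZW$, and entry $\eps$ for all others. The arm coefficients $\tilde\beta\pm\tilde\gamma$ are independent under both the prior and the posterior, and the slopes $\beta_W\pm\gamma_W$ have prior variance $1$. As $\eps\downarrow0$, the common posterior variance of $\beta_W$ and $\gamma_W$ converges boundedly to
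\begin{equation}\label{eq:slope}
\frac14\Bigl(\frac1{1+S_+}+\frac1{1+S_-}\Bigr),
\end{equation}
where $S_z$ is the residual sum of squares from regressing $W$ on $(1,C,B,CB)$ in arm $z$. That regression fits $k$ separate coefficients for each value of $C$. Given the cell counts $N_{cz}$, $S_z$ is therefore chi-squared with $\nu_z=\sum_c(N_{cz}-k)_+$ degrees of freedom.

Compare the RCT with the RDD $Z=C$. The arm size $N$ is $\mathrm{Bin}(n,1/2)$ under both. For $k=1$, the RDD has $\nu_z=(N-1)_+$. The RCT has $\nu_z\le(N-1)_+$, strictly with positive probability when $n\ge2$. So the mean of \eqref{eq:slope} is smaller under the RDD. For $n=3k$ and $k\to\infty$, the law of large numbers gives $\Prob(\nu_z=0)\to1$ under the RCT, and $\nu_z\to\infty$ in probability under the RDD. The mean of \eqref{eq:slope} then tends to $1/2$ and $0$, respectively.

Fixing a small $\eps$ proves the claims about $\gamma_W$. Finally, multiply $W$ by a small constant $\delta$ and its two prior precisions by $\delta^2$. This multiplies the posterior variances of $\beta_W$ and $\gamma_W$ by $\delta^{-2}$ and changes no other diagonal entry of $M^{-1}$. The claims about the trace follow.
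\end{proof}

We need two lemmas for Theorem~\ref{thm:three}. Throughout, $\ell=m-1$. The first lemma says that a sample from a nonincreasing density is very unlikely to be nearly constant, even given its maximum.

\begin{lemma}\label{lem:spread}
Let $m\ge50$ and $\rho_1=1$, and let $\rho_2,\dots,\rho_\ell$ be IID with a nonincreasing density on $(0,1)$. Put
\[
Q=\sum_i\rho_i^2,\qquad V=\ell-\Bigl(\sum_i\rho_i\Bigr)^2\Big/Q,\qquad \epsilon_m=\sqrt m\,e^{-(m-2)/2}.
\]
Then $V<1$ implies $Q>(\ell-1)/4$. Moreover,
\[
\Prob(V<1)\le\epsilon_m\qquad\text{and}\qquad \E[V^{-2}\ind\{V<1\}]\le1.1\,\epsilon_m .
\]
\end{lemma}

\begin{proof}
With $z_*=\sum_i\rho_i/Q\ge1$, we have for all real $z$ that
\begin{equation}\label{eq:square}
\sum_i(z\rho_i-1)^2=V+Q(z-z_*)^2 .
\end{equation}
If $V<1$, the term $i=1$ at $z=z_*$ shows that $z_*<2$. Then $4Q>Qz_*^2=\ell-V>\ell-1$.

Let $\kappa>0$. The average of $e^{-\kappa(y-1)^2}$ over $y\in(0,b)$ increases in $b$ for $b\le1$, and it is at most $\sqrt{\pi/\kappa}$ for $b\ge1$. A nonincreasing density is a mixture of uniform densities on intervals $(0,b)$. Hence $\E e^{-\kappa(z\rho_i-1)^2}\le\sqrt{\pi/\kappa}$ for $i\ge2$ and $z>0$. Multiply \eqref{eq:square} by $-\kappa$, exponentiate, integrate over $z\ge1$ and take expectations. Using $z_*\ge1$ and $Q\le\ell$, and writing $k=\ell-1$, we get
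\[
\frac12\sqrt{\frac{\pi}{\kappa\ell}}\;\E e^{-\kappa V}\le\frac12\sqrt{\frac\pi\kappa}\,\Bigl(\frac\pi\kappa\Bigr)^{k/2}.
\]
Markov's inequality with $\kappa=k/(2y)$ now gives
\[
\Prob(V<y)\le\sqrt\ell\,(2\pi ey/k)^{k/2}\le\epsilon_m\,y^{k/2},
\]
because $k\ge48>2\pi e^2$. Consequently
\[
\E[V^{-2}\ind\{V<1\}]=\Prob(V<1)+\int_0^12y^{-3}\,\Prob(V<y)\rd y\le\frac{k}{k-4}\,\epsilon_m\le1.1\,\epsilon_m.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:price}
Assume (S) with $d=1$, and let $q=q_\Delta$ and $m\ge50$. Then $h(r)/r$ is positive and strictly decreasing on $(0,\infty)$.
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_\ell$ be IID with density $(1+q_\Delta)f$. Write $\bar x$ for their mean and put $c=(m/\ell)\sum_i(x_i-\bar x)^2$. Equation \eqref{eq:h} becomes
\begin{equation}\label{eq:h1}
h(r)=\E\log\frac{c+(r+\bar x)^2}{c+(r-\bar x)^2}.
\end{equation}
The expectation converges absolutely, since $c\ge(x_1-x_2)^2/2$ and $f$ is bounded with finite variance.

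\emph{Step 1: averaging over signs.} The magnitudes $\rho_i=|x_i|$ are IID with density $2f$ on $(0,\infty)$. Given the magnitudes, $x_i$ is positive when $\rho_i>\Delta$, and it has an independent fair sign otherwise. Thus $\bar x=\mu+\zeta$, where $\mu=\ell^{-1}\sum_i\rho_i\ind\{\rho_i>\Delta\}$ and $\zeta$ is conditionally symmetric. Also $\mu+|\zeta|\le\bar\rho$, the mean of the $\rho_i$.

Define $Q$ and $V$ from the $\rho_i$ by the formulas of Lemma~\ref{lem:spread}. Then $V=\ell(Q-\ell\bar\rho^2)/Q>0$ almost surely. Put $v=r^2$ and $T_0=mQ/\ell$. For $|b|\le\bar\rho$, define
\[
c_b=T_0-mb^2,\qquad T=T_0-\ell b^2,\qquad D=T+v,\qquad H(b)=\frac1{4r}\log\frac{D+2rb}{D-2rb}.
\]
Then $c=c_{\bar x}$ and $T=c_b+b^2$, so $h(r)/r=4\,\E H(\bar x)$. We will use the bounds
\begin{equation}\label{eq:cb}
c_b\ge T_0V/\ell,\qquad D^2-4vb^2\ge D^2c_b/T>0 .
\end{equation}
The first follows from $|b|\le\bar\rho$, and the second from $4vT\le D^2$. The function $H$ is odd, with derivative
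\[
J(b,v)=\frac{D+2\ell b^2}{D^2-4vb^2}>0 .
\]
Averaging over the sign of $\zeta$ gives
\begin{equation}\label{eq:J}
\frac{h(r)}r=2\,\E\int_{|\zeta|-\mu}^{|\zeta|+\mu}J(b,v)\rd b,
\end{equation}
which is positive because $\Prob(\mu>0)>0$.

\emph{Step 2: a pointwise bound.} Differentiating in $v$,
\[
K(b,v):=-\frac{\partial J}{\partial v}=\frac{D^2+4b^2\bigl(\ell v+(\ell-1)c_b-mb^2\bigr)}{(D^2-4vb^2)^2}.
\]
By \eqref{eq:cb}, $(\ell-1)c_b-mb^2=\ell c_b-T_0\ge(V-1)T_0$. Let $D_0=T_0+v\ge D$. If $V\ge1$, the numerator of $K$ is at least $D^2$, and so
\begin{equation}\label{eq:good}
K\ge D_0^{-2}.
\end{equation}
In all cases, the numerator is at least $-4mb^4\ge-4mD^2$. Using \eqref{eq:cb} and $T/D\le T_0/D_0$,
\begin{equation}\label{eq:bad}
K\ge-\frac{4mT^2}{c_b^2D^2}\ge-\frac{4m\ell^2}{V^2D_0^2}.
\end{equation}

\emph{Step 3: conditioning on the maximum.} Let $\rho_*=\max_i\rho_i$. If $\rho_*\le\Delta$, then $\mu=0$ and the integral in \eqref{eq:J} vanishes. Condition on a value $\rho_*>\Delta$, so that $\rho_*/\ell\le\mu\le\rho_*$. The other magnitudes, divided by $\rho_*$, are IID with a nonincreasing density on $(0,1)$. Since $V$ is scale invariant, Lemma~\ref{lem:spread} applies.

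Put $D_*=m\rho_*^2+v$. Always $D_0\le D_*$. When $V<1$, Lemma~\ref{lem:spread} gives $D_0\ge(\ell-1)D_*/(4\ell)\ge D_*/5$. Using \eqref{eq:good} for $V\ge1$ and \eqref{eq:bad} for $V<1$,
\begin{align*}
\E\Bigl[\int_{|\zeta|-\mu}^{|\zeta|+\mu}K(b,v)\rd b\Bigm|\rho_*\Bigr]
&\ge\frac{2\rho_*}{D_*^2}\Bigl(\frac{1-\epsilon_m}{\ell}-110\,m\ell^2\epsilon_m\Bigr)\\
&\ge\frac{2\rho_*}{\ell D_*^2}\Bigl(1-111\,m^{9/2}e^{-(m-2)/2}\Bigr).
\end{align*}
The quantity $111\,m^{9/2}e^{-(m-2)/2}$ is below $0.19$ at $m=50$ and decreases for $m>9$. So the right side is positive. The same bounds show that the negative part of $K$ is integrable over $b$, the sample, and any bounded interval of $v$. Fubini's theorem applied to \eqref{eq:J} now shows that $h(r)/r$ is strictly decreasing.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:three}]
When $q$ depends only on $r$, the vectors $W_i$ in each arm remain standard Gaussian and independent of the $R_i$. By the Schur complement formula, an arm's Gram determinant is the Gram determinant of its vectors $(1,R_i)$ times the determinant of a Wishart matrix with $m-2\ge d-1$ degrees of freedom. The logarithm of the second factor has a finite mean that does not depend on $q$. We may therefore take $d=1$. Then $L_m$ is finite because $f$ is bounded with finite variance, and it is strictly concave by Theorem~\ref{thm:concave}.

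Let $q\in\mathcal Q_\alpha$ differ from $q_\Delta$. Let $h$ be as in Lemma~\ref{lem:price}, and put $\lambda=h(\Delta)/\Delta>0$. For $r>0$, the odd part $q_o(r)=(q(r)-q(-r))/2$ lies in $[0,1]$. Since $h$ is odd,
\begin{equation}\label{eq:kkt}
-\E[h\,(q-q_\Delta)]=2\int_0^\infty\bigl(\lambda r-h(r)\bigr)\bigl(q_o(r)-q_\Delta(r)\bigr)f(r)\rd r-\lambda\,\E[R\,(q-q_\Delta)].
\end{equation}
For $r<\Delta$ we have $\lambda r<h(r)$ and $q_o\ge q_\Delta=0$. For $r>\Delta$ we have $\lambda r>h(r)$ and $q_o\le q_\Delta=1$. The integral is thus nonpositive, and $\E[R(q-q_\Delta)]\ge0$ by the gain constraint. By \eqref{eq:deriv}, the derivative of $L_m$ from $q_\Delta$ toward $q$ is nonpositive. Strict concavity gives $L_m(q)<L_m(q_\Delta)$.
\end{proof}

\begin{proof}[\bf Failure of the three-level design at $m=2$]
Let $d=1$. Here $c=0$ in \eqref{eq:h1}, and $h$ is continuous. For $0<r\le\Delta$,
\[
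h(r)=8\int_\Delta^\infty\operatorname{artanh}(r/x)f(x)\rd x,
\]
so $h(r)/r$ is strictly increasing there. Hence $\lambda r>h(r)$ on $(0,\Delta)$, where $\lambda=h(\Delta)/\Delta$. Take the monotone design $q=(1-t)q_{\Delta+\delta}+t\sign(r)$, with $t$ chosen to make the gain $\alpha$. As $\delta\downarrow0$, $t$ is of exact order $\delta$. The right side of \eqref{eq:kkt} equals
\[
2t\int_0^\Delta(\lambda r-h)f\rd r-2(1-t)\int_\Delta^{\Delta+\delta}(\lambda r-h)f\rd r .
\]
The second term is $o(\delta)$, so the derivative toward $q$ is positive for small $\delta$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:expand}]
The two arms contribute equally to \eqref{eq:arms}. By regularity, the second moment matrix $\Gamma$ of $\tilde x$ in the treated arm is the identity, except for the two entries pairing the intercept with $r$, which equal $a$. So $\det\Gamma=1-a^2\ge1-2/\pi$. Let $y_i=\Gamma^{-1/2}\tilde x_i$ and $\mathcal E=m^{-1}\sum_iy_iy_i^\top-I$. Then
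\[
F_m((1+q)P_X)=(d+1)\log m+\log(1-a^2)+\E\log\det(I+\mathcal E).
\]
Because $1+q\le2$, each moment of $y_i$ is bounded uniformly in $q$. Hence $\E\|\mathcal E\|^j=O(m^{-j/2})$ for each $j\ge2$, and $\Prob(\|\mathcal E\|>1/2)=O(m^{-4})$. Also,
\[
-(d+1)\log m+\log\det\sum_{i\le d+1}y_iy_i^\top\ \le\ \log\det(I+\mathcal E)\ \le\ \tr\mathcal E .
\]
Under Gaussian sampling, $\det\sum_{i\le d+1}\tilde x_i\tilde x_i^\top$ is a constant times a product of chi-squared variables. The joint density of these $d+1$ points under $q$ is at most $2^{d+1}$ times the Gaussian one. So $\log\det(I+\mathcal E)$ has $L^2$ norm $O(\log m)$. Using Taylor's theorem on $\{\|\mathcal E\|\le1/2\}$ and the Cauchy--Schwarz inequality on its complement,
\[
\E\log\det(I+\mathcal E)=-\tfrac12\E\tr(\mathcal E^2)+O(m^{-3/2})=-\frac{\E\|y_1\|^4-d-1}{2m}+O(m^{-3/2}).
\]
Finally, $\tilde x^\top\Gamma^{-1}\tilde x=t_a(x)-2ar/(1-a^2)$. Since $q$ is odd in $r$,
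\[
\E\|y_1\|^4=\E[t_a(X)^2]+\frac{4a^2}{(1-a^2)^2}-\frac{4a}{1-a^2}\E[Rq(X)t_a(X)].
\]
This gives \eqref{eq:expand} with $\chi(a)=\E[t_a(X)^2]+4a^2/(1-a^2)^2-d-1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:ellipsoid}]
\emph{Existence and symmetry.} The set $\mathcal Q_\alpha$ is convex and weak-$*$ compact in $L^\infty(P_X)$. Each $F_m$ in \eqref{eq:arms} is the integral of a fixed $P_X^{\otimes m}$-integrable function against $\prod_i(1\pm q(x_i))$. Approximating that function in $L^1$ by finite sums of product functions shows that $L_m$ is weak-$*$ continuous. A maximizer therefore exists, and it is unique by strict concavity. The maps taking $q$ to $-q(-r,w)$ and to $q(r,-w)$ preserve both $\mathcal Q_\alpha$ and $L_m$, so they fix the maximizer. With \eqref{eq:constraints}, this shows that $q^{(m)}=\sign(r)\theta_m$ is regular.

\emph{Boundedness.} Let $h$ be given by \eqref{eq:h} for $q^{(m)}$, and put $g(x)=h(x)/r$. For fixed $G$, write $y=\tilde x^\top G^{-1}\tilde x$, and let $\sigma^2$ be the diagonal entry of $G^{-1}$ for $r$. By Cauchy--Schwarz,
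\[
\Bigl|\frac{\partial}{\partial r}\log(1+y)\Bigr|\le\frac{2\sigma\sqrt y}{1+y}\le\sigma .
\]
This derivative is bounded and tends to zero as $\|x\|\to\infty$. So does its average over the segment from $x^-$ to $x$, because the fraction of that segment inside any fixed ball tends to zero. Now $g(x)$ is $-2$ times the expectation of this average. Under Gaussian sampling, $\sigma^{-2}$ is chi-squared with $m-1-d\ge2$ degrees of freedom, so $\E\sigma<\infty$. The same holds in the treated arm because $1+q\le2$. By dominated convergence, $g$ is bounded and $g(x)\to0$ as $\|x\|\to\infty$.

Theorem~\ref{thm:rct} gives $L_m(0)>L_m(q^{(m)})$. By concavity, the derivative \eqref{eq:deriv} toward the RCT is positive, and hence
\[
\lambda:=\frac{\E[g|R|\theta_m]}{\E[|R|\theta_m]}>0 .
\]
Let $\mathcal O$ be the exterior of a ball centered at the origin, large enough that $g<\lambda$ on $\mathcal O$. Suppose that $\theta_m<1$ on a subset of $\mathcal O$ of positive probability. Put $\theta'=\max(\theta_m,\ind_{\mathcal O})$, and choose $t\in(0,1)$ so that $q'=t\sign(r)\theta'$ has the same gain as $q^{(m)}$. Then $q'\in\mathcal Q_\alpha$. Since $\E[(g-\lambda)|R|\theta_m]=0$,
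\[
\E[h\,(q'-q^{(m)})]=\E[(g-\lambda)|R|(t\theta'-\theta_m)]=t\,\E[(g-\lambda)|R|(\theta'-\theta_m)]<0 .
\]
By \eqref{eq:deriv}, this contradicts optimality. Thus $\theta_m=1$ almost everywhere on $\mathcal O$.

\emph{The limit.} Let $a_m\ge\alpha$ be the gain of $q^{(m)}$. The design $q^*$ is regular and belongs to $\mathcal Q_\alpha$, so $L_m(q^{(m)})\ge L_m(q^*)$. The coefficient of $1/m$ in \eqref{eq:expand} is bounded, and so $a_m\to\alpha$. Since $\log(1-a_m^2)\le\log(1-\alpha^2)$, comparing those coefficients then gives
\[
\liminf_{m\to\infty}\E[Rq^{(m)}t_\alpha]\ge\E[Rq^*t_\alpha].
\]
On the other hand, $0\le\theta_m\le1$ implies
\[
\E\bigl[|q^*-q^{(m)}|\,|R|\,|t_\alpha-\tau|\bigr]=\E[R(q^*-q^{(m)})t_\alpha]-\tau(\alpha-a_m).
\]
The left side is nonnegative and the right side has limit superior at most zero, so both tend to zero. Because $|R|\,|t_\alpha-\tau|>0$ almost surely and the designs are bounded, $\E|q^*-q^{(m)}|\to0$.
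\end{proof}

\end{document}
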